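# Testing High Dimensional Weighted Adjacency Matrices: Minimax Rates for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene co-expression is often summarized by a weighted adjacency matrix, whose entries are absolute correlations raised to a power $\beta$. Zhu, Lei, Devlin and Roeder proved that their sLED test, computed exactly, detects a difference of covariance matrices whose $R$-sparse leading eigenvalue is of order $\sqrt{R\log p/n}$. They also applied it to adjacency matrices, and left the theory open. We find the minimax detection rate for the difference of two population adjacency matrices, up to constants, for every $\beta>0$. We assume two Gaussian samples of size $n$, correlation matrices of bounded spectral norm, $\log p\le R\le p\le n^{O(1)}$, and $\tau:=\min\{R^{3/2}\sqrt{\log p},\,p\}\le n$. The rate is
$$\sqrt{\log p/n}+R^{1-\beta/2}\big\{n^{-1/2}+(\sqrt\tau/n)^{\beta/2}\big\}.$$
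For $\beta=1$ and $\tau<p$ it is of order $R^{7/8}(\log p)^{1/8}/\sqrt n$, so no test attains the covariance rate when $R\gg\log p$. For $\beta\ge2$ its order does not depend on $R$. We also show that the sLED statistic with a non-random threshold is optimal for $\beta\ge3$, but needs a signal of order $R/\sqrt n$ for $\beta=1$ if the spectral bound is a large constant.

**Keywords:** Minimax testing, weighted adjacency matrix, sparse leading eigenvalue, moment matching.

## 1. Introduction

Case-control studies of gene expression ask which genes change in level, and also which relationships between genes change. These relationships are commonly recorded in the weighted adjacency matrix of Zhang and Horvath (2005). It discards the sign of each correlation and raises the magnitude to a power $\beta$. Modules and hub genes are defined from this matrix, so it matters how small a change in it can be detected.

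Zhu et al. (2017) proposed the sparse-Leading-Eigenvalue-Driven (sLED) test for changes that are both sparse and weak. For covariance matrices, their Theorem 4 shows that an $R$-sparse eigenvalue of order $\sqrt{R\log p/n}$ is enough when $R=o(p)$ and $R^5(\log p)^3=O(n)$. In their schizophrenia study, the smallest $p$-values came from adjacency matrices, which they tried with $\beta\in\{1,3,6.5,9\}$. They suggested that similar guarantees might hold for such matrices and left the question for future work.

The existing theory mostly concerns signed matrices. It includes two-sample tests based on the Frobenius norm (Li and Chen, 2012) and the largest entry (Cai, Liu and Xia, 2013), and one-sample detection of a sparse spike (Berthet and Rigollet, 2013) or a sparse matrix (Cai and Wu, 2020). Absolute values are known to make estimation hard (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Fan, Rigollet and Wang (2015) estimate row sums of absolute powers of one sparse correlation matrix, and Kania et al. (2025) test null hypotheses defined by nonsmooth norms. The closest null hypothesis to ours is that of Cai and Tan (2015), who test whether the coordinatewise product of two sparse mean vectors vanishes. After a rotation, this is the condition $|x|=|y|$ in each coordinate. Our hardest nulls are dense, and we know of no earlier minimax rate for comparing weighted adjacency matrices of correlations.

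In this paper, we determine that rate for every $\beta>0$, under the Gaussian and dimensionality assumptions in the abstract. For $\beta=1$ and $R^3\log p\le p^2$, the results compare as follows.

| Problem | Signal, multiplied by $\sqrt n$ |
|---|---|
| Covariance matrices (sufficient, Zhu et al.) | $R^{1/2}(\log p)^{1/2}$ |
| Adjacency matrices, null of identical populations (minimax) | $R^{3/4}(\log p)^{1/4}$ |
| Adjacency matrices, null of equal adjacency (minimax) | $R^{7/8}(\log p)^{1/8}$ |
| sLED statistic, best non-random threshold, large spectral bound | $R$ |

The lower bound uses moment matching, as in the work on nonsmooth functionals, and a hidden submatrix, as in Butucea and Ingster (2013). To combine them, we embed a model with independent entries into two Gaussian populations while preserving the null hypothesis exactly.

Section 2 gives the test and the results, and Section 3 discusses their limits. The proofs are in the Supplement.

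## 2. Methods

### 2.1 Background

Let $X_1,\dots,X_n\sim N(\mu_1,\Sigma_1)$ and $Y_1,\dots,Y_n\sim N(\mu_2,\Sigma_2)$ be independent vectors in $\mathbb R^p$. The means and the positive variances are unknown. Write $\Gamma_1,\Gamma_2$ for the correlation matrices. With absolute values and powers taken entrywise, the differential matrix is
$$D=|\Gamma_2|^\beta-|\Gamma_1|^\beta .$$
For a square matrix $A$ and an integer $R$, let $\|A\|_R$ be the largest spectral norm of an $R\times R$ principal submatrix. For symmetric $A$, this is the maximum of $|v^TAv|$ over $R$-sparse unit vectors, which is the signal measure used for sLED. We test
$$H_0:D=0\quad\text{versus}\quad H_1:\|D\|_R\ge\lambda .$$
Fix $\alpha\in(0,1/2)$. The *separation* of a level-$\alpha$ test is the infimum of those $\lambda$ for which its power is at least $1-\alpha$ throughout $H_1$. The *minimax separation* is the infimum over all level-$\alpha$ tests.

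A toy example shows where the exponent $7/8$ comes from. View the two correlations of a gene pair as a point $(x,y)$ on a circle of radius $\epsilon/\sqrt n$. At the vertices of the square with angles $\pi/4+j\pi/2$, we have $|x|=|y|$. Over the hexagon with angles $j\pi/3$, the average of $|x|-|y|$ is of order $\epsilon/\sqrt n$. The two polygons share all moments of degree at most three, so one noisy pair carries information only of order $\epsilon^8$. A hidden $R\times R$ block of hexagons among squares should therefore go unnoticed until $R^2\epsilon^8$ reaches $R\log p$. Its signal $R\epsilon/\sqrt n$ is then $R^{7/8}(\log p)^{1/8}/\sqrt n$.

**Notation.** We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and $A\circ B$ for the entrywise product. The principal submatrix on $S\subseteq[p]=\{1,\dots,p\}$ is $A_S$. A standard Gaussian matrix has independent $N(0,1)$ entries, with no symmetry imposed. Unless stated otherwise, positive constants $c,C$ and those in $\asymp$ depend only on $\beta$, the error probabilities, and the constants $M,a_0$ below. Put
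$$\tau=\min\{R^{3/2}\sqrt{\log p},\,p\},\qquad r_\beta=\sqrt{\frac{\log p}{n}}+\frac{R^{1-\beta/2}}{\sqrt n}+R^{1-\beta/2}\Big(\frac{\sqrt\tau}{n}\Big)^{\beta/2}.\tag{2.1}$$

### 2.2 A two-sample adjacency test

Let $\hat\Gamma_1,\hat\Gamma_2$ be the sample correlation matrices and $\hat D=|\hat\Gamma_2|^\beta-|\hat\Gamma_1|^\beta$. The sLED statistic is $T_R=\|\hat D\|_R$. Near zero, the bias of $\hat D$ can cancel its signal. We therefore add a statistic that estimates a sum of squares from independent subsamples, in the spirit of Li and Chen (2012).

1. Take two disjoint subsamples of size $\lfloor n/2\rfloor$ from each group. With $f(x)=|x|$, form $F^{(h)}=f(\hat\Gamma_2^{(h)})-f(\hat\Gamma_1^{(h)})$ for $h=1,2$.
2. Let $\mathcal S=\{[p]\}$ if $\tau=p$. Otherwise let $\mathcal S$ consist of all $R$-subsets of $[p]$. Compute $U=\max_{S\in\mathcal S}\langle F^{(1)}_S,F^{(2)}_S\rangle$.
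3. Reject if $U>C_1\tau/n$. When $\beta>1$, also reject if $T_R>C_2r_\beta$.

We call this test $\Psi$.

### 2.3 Optimality

We make the following assumptions.

- **(A1)** (Bounded spectrum) The data are Gaussian as above, and $\|\Gamma_1\|,\|\Gamma_2\|\le M$ for a constant $M\ge2$.
- **(A2)** (Dimensionality) $\log p\le R\le p\le n^{a_0}$ for a constant $a_0\ge1$, and $\tau\le n$.

For standardized Gaussian data, (A1) is the sub-Gaussian assumption of Zhu et al. Their condition $R^5(\log p)^3=O(n)$ implies $\tau\le n$ for large $n$. All results below hold for sufficiently large $p$.

**Theorem 1 (Minimax rate).** *Under (A1)–(A2), for every fixed $\beta>0$, the minimax separation is $\asymp r_\beta$. It is attained by $\Psi$ for suitable constants $C_1,C_2$.*

The proof rests on two results. Theorem 2 reduces the lower bound to a model with independent entries. Theorem 3 controls the two statistics under any dependence allowed by (A1).

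**Theorem 2 (Embedding).** *Let $K\le\min(n,p)/2$ and $\Theta_1,\Theta_2\in\mathbb R^{K\times K}$. For $q=1,2$, put*
$$\Sigma_q=\begin{pmatrix}I_K&\Theta_q\\ \Theta_q^T&I_K+\Theta_1^T\Theta_1+\Theta_2^T\Theta_2\end{pmatrix}\oplus I_{p-2K},\qquad \Xi_q=4\sqrt n\,\Theta_q+G_q,$$
*where $G_1,G_2$ are independent standard Gaussian matrices.*

*(i) There is a randomized map, not depending on $\Theta_1,\Theta_2$, that turns $(\Xi_1,\Xi_2)$ into data within total variation $e^{-n/2}$ of two independent samples of size $n$ from $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$.*

*(ii) Suppose $\|\Theta_1\|,\|\Theta_2\|\le1/2$. Then $\|\Gamma_1\|,\|\Gamma_2\|\le2$, and $|\Theta_1|=|\Theta_2|$ implies $D=0$. For $J_1,J_2\subseteq[K]$ with $|J_1|+|J_2|\le R$,*
$$\|D\|_R\ge2^{-\beta/2}\big\|(|\Theta_2|^\beta-|\Theta_1|^\beta)_{J_1\times J_2}\big\| .$$

**Theorem 3 (Test statistics).** *Under (A1)–(A2), for fixed $\delta>0$, each of the following holds with probability at least $1-\delta$.*

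*(i) For $f(x)=|x|$ or $f(x)=x$, and $\omega=\max_{S\in\mathcal S}\|(\mathbb EF^{(1)})_S\|_F$,*
$$|U-\omega^2|\le\omega^2/2+C\tau/n.$$

*(ii) If $\beta>1$, then $\|\hat D-\mathbb E\hat D\|_R\le Cr_\beta$. If $\beta=1$, then $\|\hat D-\mathbb E\hat D\|_R\le C\sqrt{R\log(ep/R)/n}$.*

**Remark 1.** For $\beta=1$ and $R=p\le n$, the rate is $p^{3/4}/\sqrt n$. Detecting a constant spectral difference between $|\Gamma_1|$ and $|\Gamma_2|$ thus takes $n$ of order $p^{3/2}$. The signed matrices can be estimated to constant spectral accuracy with $n$ of order $p$.

A permutation test is guaranteed to keep its level only under the smaller null $H_0'$ that the two populations have the same distribution. The covariance rate is out of reach under this null too.

**Theorem 4 (Identical populations).** *Under (A1)–(A2), for $0<\beta\le1$, the minimax separation for $H_0'$ versus $H_1$ is $\asymp R^{1-\beta}(\tau/n)^{\beta/2}$.*

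Finally, we consider the sLED statistic alone.

**Theorem 5 (Power of the sLED statistic).** *Assume (A1)–(A2), and consider level-$\alpha$ tests that reject when $T_R>t$, with $t$ non-random.*

*(i) For $\beta\ge3$, their best separation under $H_0$ is $\asymp\sqrt{\log p/n}$.*

*(ii) For $\beta=1$ and $M\ge M_0(a_0)$, their best separation is $\asymp R/\sqrt n$, under either $H_0$ or $H_0'$.*

**Remark 2.** Zhu et al. write their null as $\mathbb E\hat D=0$. By Lemma 1, this is the same as $H_0$. If the signal is measured by $\|\mathbb E\hat D\|_R$, then Theorem 3(ii) recovers the covariance rate at $\beta=1$. However, that measure depends on the sample size and can miss most of the change between the populations. The example proving Theorem 5(ii) has $\|\mathbb E\hat D\|_R\le C\sqrt{R/n}$ and $\|D\|_R\ge cR/\sqrt n$.

### 2.4 Choosing the power $\beta$

For $\beta\le1$, the last term of (2.1) dominates. It comes from correlations too small for their signs to be estimated. For $1<\beta<2$, each of the three terms can dominate. For $\beta\ge2$, we have $r_\beta\asymp\sqrt{\log p/n}$, which is smaller than the covariance rate by a factor $\sqrt R$.

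Among the four powers used by Zhu et al., Theorem 5 thus supports the statistic $T_R$ for $3$, $6.5$ and $9$, but not for $1$. Since $D$ itself changes with $\beta$, this does not imply that a larger power is better against every alternative.

## 3. Conclusion and discussion

Under (A1)–(A2), we have found how far the sLED guarantee extends to weighted adjacency matrices. At $\beta=1$ and $\tau<p$, every test loses a factor $(R/\log p)^{3/8}$ against the covariance rate, or $(R/\log p)^{1/4}$ if it need only be valid for identical populations. For $\beta\ge2$, the dependence on $R$ can be removed.

The lower bounds apply to any model containing ours, but the upper bounds use Gaussianity and bounded spectra. The test $\Psi$ is a theoretical benchmark: its thresholds depend on $M$, and it generally requires a search over subsets. Theorem 5 does not cover permutation thresholds, for which our lower bound is that of Theorem 4. We have not determined the rates outside (A2) or for polynomial-time tests.

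# Supplemental Materials

**Notation.** Put $\kappa=\tau^2/R^4$, so that the last term of (2.1) is $R\kappa^{\beta/8}n^{-\beta/2}$. By (A2), $n$ and $R$ tend to infinity with $p$, and
$$\kappa\le\frac{\log p}R\le1,\qquad R\le R\log(ep/R)\le\tau\le\min(n,p).\tag{S.1}$$
By (A1), each row of $\Gamma=\Gamma_q$ satisfies $\sum_j\Gamma_{ij}^2=(\Gamma^2)_{ii}\le M$. The standard facts (F1)–(F4) and Lemmas 1–4 are in Section S4.

## S1. Proofs of the lower bounds

**Proof of Theorem 2.** (i) Stack $\Theta_1,\Theta_2$ into a $2K\times K$ matrix $\Theta$, and form $\Xi$ likewise. Draw independent standard Gaussian matrices $Z\in\mathbb R^{2n\times2K}$ and $G'\in\mathbb R^{2n\times K}$. By (F1), $\|Z\|\le4\sqrt n$ except with probability $e^{-n/2}$. On this event set
$$V=\frac{Z\Xi}{4\sqrt n}+\Big(I-\frac{ZZ^T}{16n}\Big)^{1/2}G',$$
and otherwise set $V=0$. Given any $Z$ in the event, $V-Z\Theta$ is standard Gaussian. Up to total variation $e^{-n/2}$, the rows of $(Z,V)$ are therefore independent copies of
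$$(z_1,z_2,v),\qquad v=\Theta_1^Tz_1+\Theta_2^Tz_2+z_3,$$
with $z_1,z_2,z_3$ independent $N(0,I_K)$. Keep $(z_1,v)$ from the first $n$ rows and $(z_2,v)$ from the others, and append $p-2K$ independent standard normal coordinates. The covariances are $\Sigma_1$ and $\Sigma_2$.

(ii) We have $\|\Sigma_q\|\le3/2+1/2$, and all variances are at least one, so $\|\Gamma_q\|\le2$. The diagonal blocks of $\Sigma_1$ and $\Sigma_2$ agree. Let $s_j^2\in[1,3/2]$ be the variances in the second block. The only nonzero blocks of $D$ are $(|\Theta_2|^\beta-|\Theta_1|^\beta)\,\mathrm{diag}(s_j^{-\beta})$ and its transpose. Both claims follow. ∎

We use Theorem 2 through the second moment method (Ingster and Suslina, 2003). Take two priors on $(\Theta_1,\Theta_2)$. Suppose that, with probability $1-o(1)$, both satisfy $\|\Theta_q\|\le1/2$, the first satisfies the null, and the second has $\|D\|_R\ge\lambda$. Let $\chi^2$ be the divergence of the second mixture law of $\Xi$ from the first. Then the two worst-case errors of any test sum to at least $1-\sqrt{\chi^2}-o(1)$. Hence the minimax separation is at least $\lambda$ provided that
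$$\chi^2\le(1/2-\alpha)^2.\tag{S.2}$$

**Proof of Theorem 1, lower bound.** We treat the terms of (2.1) separately. For $\beta\ge2$ the third term is at most $n^{-1/2}$ and can be ignored.

*(a) The third term, for $0<\beta<2$.* Take $K=\lfloor\min(n,p)/2\rfloor$ and $k=\lfloor R/20\rfloor$. Let $\nu_4$ and $\nu_6$ be uniform on the angles $\{\pi/4+j\pi/2\}$ and $\{j\pi/3\}$ modulo $2\pi$. For a small constant $c_0$, put $\epsilon^8=c_0\kappa$ and
$$(\Theta_{1,ij},\Theta_{2,ij})=\frac{\epsilon}{4\sqrt n}(\cos\phi_{ij},\sin\phi_{ij}).$$
Under the null prior, the angles are independent with law $\nu_4$, so $|\Theta_1|=|\Theta_2|$. Under the alternative prior, choose independent uniform $k$-subsets $J_1,J_2$ of $[K]$, and use $\nu_6$ instead on $J_1\times J_2$. Given these sets, each $\Theta_q$ has independent centered entries. By (F2), $\|\Theta_q\|\le C\epsilon\le1/2$ with probability $1-o(1)$ under both priors.

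To bound the signal, put $s=\beta/2\in(0,1)$. Then
$$w_\beta:=\int(|\cos\phi|^\beta-|\sin\phi|^\beta)\,d\nu_6=\tfrac13\big[1-2\{(3/4)^s-(1/4)^s\}\big].$$
The bracket is the average of the strictly convex function $st^{s-1}$ on $[0,1]$ minus its average on $[1/4,3/4]$. Thus $w_\beta>0$. The norm of a $k\times k$ matrix is at least $k$ times the absolute value of its average entry. By Chebyshev's inequality and Theorem 2(ii), with probability $1-o(1)$,
$$\|D\|_R\ge c\,k\,w_\beta(\epsilon/\sqrt n)^\beta\ge cR\kappa^{\beta/8}n^{-\beta/2}.$$

It remains to check (S.2). For $m=4,6$, let $P_m$ be the law of $\epsilon(\cos\phi,\sin\phi)+N(0,I_2)$ with $\phi\sim\nu_m$, and let $\ell_m$ be its density with respect to $N(0,I_2)$. Jensen's inequality gives $\ell_4\ge e^{-\epsilon^2/2}\ge e^{-1/2}$. The signed measure $\nu=\nu_6-\nu_4$ annihilates trigonometric polynomials of degree at most three. Therefore
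$$\begin{aligned}\chi^2(P_6,P_4)&\le e^{1/2}\int(\ell_6-\ell_4)^2\,dN(0,I_2)\\&=e^{1/2}\iint e^{\epsilon^2\cos(\phi-\phi')}\,d\nu(\phi)\,d\nu(\phi')\le4e^{1/2}\sum_{j\ge4}\frac{\epsilon^{2j}}{j!}\le\epsilon^8 .\end{aligned}$$
The null mixture is a product of copies of $P_4$. Let $L_q=|J_q\cap J_q'|$, where $(J_1',J_2')$ is an independent copy of $(J_1,J_2)$. Expanding the squared likelihood ratio and using $2L_1L_2\le L_1^2+L_2^2$ gives
$$1+\chi^2=\mathbb E\{1+\chi^2(P_6,P_4)\}^{L_1L_2}\le\mathbb Ee^{c_0\kappa L_1L_2}\le\mathbb Ee^{c_0\kappa L_1^2}.\tag{S.3}$$
By Lemma 4 and Jensen's inequality, this is at most $5^{Cc_0}$. So (S.2) holds for small $c_0$.

*(b) The second term.* Let $K$ be a power of two in $(R/4,R/2]$, and let $\Theta_1$ be a $K\times K$ Hadamard matrix divided by $4\sqrt K$. Under the null, $\Theta_2=\Theta_1$. Under the alternative,
$$\Theta_{2,ij}=\Theta_{1,ij}(1+\epsilon u_iv_j/\sqrt n),$$
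where $u,v$ are independent uniform sign vectors and $\epsilon$ is a small constant. All these matrices have norm at most $1/2$. With independent copies $u',v'$ and $g\sim N(0,1)$, two uses of $\cosh x\le e^{x^2/2}$ give
$$1+\chi^2=\mathbb Ee^{\epsilon^2\langle u,u'\rangle\langle v,v'\rangle/K}\le\mathbb Ee^{\epsilon^4\langle u,u'\rangle^2/(2K)}=\mathbb Ee^{\epsilon^2g\langle u,u'\rangle/\sqrt K}\le(1-\epsilon^4)^{-1/2}.$$
So (S.2) holds. By the mean value theorem,
$$u_iv_j(|\Theta_{2,ij}|^\beta-|\Theta_{1,ij}|^\beta)\ge cK^{-\beta/2}n^{-1/2}\quad\text{for all }i,j.$$
Summing over $i,j$ and dividing by $\|u\|\|v\|=K$ shows that $\|D\|_R\ge cR^{1-\beta/2}/\sqrt n$.

*(c) The first term.* Take $K$ as in (a) and $\Theta_1=I_K/4$. Under the null, $\Theta_2=\Theta_1$. Under the alternative, add $d=\sqrt{\log K/(32n)}$ to one uniformly chosen diagonal entry of $\Theta_2$. Then $\chi^2=(e^{16nd^2}-1)/K\le K^{-1/2}$, and $\|D\|_R\ge cd\ge c\sqrt{\log p/n}$. ∎

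**Proof of Theorem 4, lower bound.** Take $K,k,J_1,J_2$ as in (a), and $\epsilon^4=c_0\kappa$. Under the null, $\Theta_1=\Theta_2=0$, so $H_0'$ holds. Under the alternative, change the entries of $\Theta_2$ on $J_1\times J_2$ to $\pm\epsilon/(4\sqrt n)$, with independent uniform signs. The norm condition follows from (F2). For one entry, one plus the divergence is $\cosh(\epsilon^2)\le e^{c_0\kappa}$, so the bound in (S.3) applies. Finally,
$$\|D\|_R\ge cR\kappa^{\beta/4}n^{-\beta/2}=cR^{1-\beta}(\tau/n)^{\beta/2}.\qquad∎$$

## S2. Proofs of the upper bounds

**Proof of Theorem 3.** We condition each sample or subsample in use on its event $\mathcal G$ from Lemma 2. This preserves independence and discards probability at most $4n^{-2}$. It changes each entry of $\mathbb EF^{(h)}$ or $\mathbb E\hat D$ by at most $4n^{-2}$. All submatrices in the theorem have order at most $n$, so their means change by at most $4/n$ in Frobenius norm.

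(i) Fix $S\in\mathcal S$, and write $F_S^{(h)}=\bar F_S+\xi_h$, where $\bar F$ is the conditional mean. By Lemma 2,
$$\mathbb Ee^{\langle V,\xi_h\rangle}\le e^{\sigma^2\|V\|_F^2/2}\quad\text{for all }V,\qquad\sigma^2=C/n.$$
For an independent standard Gaussian matrix $G$ and $|\theta|\sigma^2<1$,
$$\mathbb Ee^{\theta\langle\xi_1,\xi_2\rangle}\le\mathbb Ee^{\theta^2\sigma^2\|\xi_2\|_F^2/2}=\mathbb Ee^{\theta\sigma\langle G,\xi_2\rangle}\le(1-\theta^2\sigma^4)^{-|S|^2/2}.$$
By Chernoff's bound, with probability at least $1-4e^{-t}$,
$$|\langle\xi_1,\xi_2\rangle|\le\frac{C(|S|\sqrt t+t)}n,\qquad|\langle\bar F_S,\xi_1+\xi_2\rangle|\le C\|\bar F_S\|_F\sqrt{\frac tn}\le\frac{\|\bar F_S\|_F^2}4+\frac{Ct}n .$$
Take $t=\log(8|\mathcal S|/\delta)$. If $\tau=p$, then $t$ is a constant. Otherwise $t\le CR\log p$ and $|S|=R\ge\log p$. In both cases $|S|\sqrt t+t\le C\tau$. A union bound gives
$$\big|\langle F_S^{(1)},F_S^{(2)}\rangle-\|\bar F_S\|_F^2\big|\le\|\bar F_S\|_F^2/4+C\tau/n\quad\text{for all }S\in\mathcal S.$$
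Replace $\bar F$ by the unconditional mean and maximize over $S$.

(ii) Consider one group and drop its index. Apply Lemma 2 to $f(x)=|x|^\beta$, with $B_{ij}=1$ if $\beta=1$, and $B_{ij}=C(|\Gamma_{ij}|^{\beta-1}+\zeta^{\beta-1})$ if $\beta>1$. Index the centered process $\langle V,f(\hat\Gamma)-\mathbb E[f(\hat\Gamma)\mid\mathcal G]\rangle$ by $V=\pm vv^T$, where $v$ is an $R$-sparse unit vector. Each increment involves at most $2R$ coordinates, so it is sub-Gaussian with scale $Cn^{-1/2}\|(V-V')\circ B\|_F$. By (F3), the expected supremum is at most
$$Cn^{-1/2}\,\mathbb E\|B\circ G\|_R .$$
By (F1) and a union bound, $\mathbb E\|G\|_R\le C\sqrt{R\log(ep/R)}$. Markov's inequality now proves the case $\beta=1$.

For $\beta>1$, Lemma 3 bounds the expected supremum by $C(r_\beta+\Delta)$, where
$$\Delta=(\log n/n)^{(\beta-1)/2}\sqrt{R\log(ep/R)/n}.$$
It suffices to show that $\Delta\le Cr_\beta$. For $\beta\ge2$, (S.1) gives $\Delta^2\le\min(n,p)\log n/n^2\le\log p/n$. For $1<\beta<2$,
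$$\Delta\le C\sqrt R\,n^{-\beta/2}\log n,\qquad r_\beta\ge R^{1-\beta/4}n^{-\beta/2},$$
where the second bound uses $\tau\ge R$. This settles the case $R^{1/2-\beta/4}\ge\log n$. In the remaining case, $R$ is at most a fixed power of $\log n$, so $\Delta\le Cn^{-1/2}$. ∎

**Proof of Theorem 1, upper bound.** Under $H_0$, Lemma 1(i) gives $\mathbb EF^{(1)}=\mathbb E\hat D=0$. By Theorem 3, $\Psi$ has level $\alpha$ for large $C_1,C_2$.

Under the alternative, if $\omega^2$ exceeds a large multiple of $\tau/n$, then $U$ rejects with probability at least $1-\alpha$. We may therefore assume that $\omega^2\le C\tau/n$. Define
$$h(x)=\int_0^x\min(t,1)\,dt,\qquad e_{ij}=\big|h(\sqrt n|\Gamma_{2,ij}|)-h(\sqrt n|\Gamma_{1,ij}|)\big|.$$
Lemma 1(ii) gives $e_{ij}\le C\sqrt n\,|\mathbb EF^{(1)}_{ij}|$. Hence $\sum_{i,j\in S}e_{ij}^2\le C\tau=CR^2\sqrt\kappa$ for every $R$-subset $S$. By Jensen's inequality,
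$$\Big(\sum_{i,j\in S}e_{ij}^{2a}\Big)^{1/2}\le CR\kappa^{a/4}\qquad(0<a\le1).\tag{S.4}$$

*Case $\beta\le1$.* The function $h$ is convex with $h(0)=0$, so $h(|y-x|)\le|h(y)-h(x)|$ for $x,y\ge0$. Also $z\le\sqrt{2h(z)}+h(z)$ for $z\ge0$. Together with $|y^\beta-x^\beta|\le|y-x|^\beta$, these give
$$|D_{ij}|\le Cn^{-\beta/2}\big(e_{ij}^{\beta/2}+e_{ij}^\beta\big).$$
The spectral norm is at most the Frobenius norm, so (S.4) and $\kappa\le1$ yield $\|D\|_R\le CR\kappa^{\beta/8}n^{-\beta/2}\le Cr_\beta$. Every larger signal is therefore detected by $U$.

*Case $\beta>1$.* Put $\beta_0=\min(\beta,2)$ and $b(\rho)=\rho^\beta-g_\beta(\rho)$, with $g_\beta$ as in Lemma 1 for $N=n-1$. Use Lemma 1(iii) when $\rho\le n^{-1/2}$ and Lemma 1(iv) otherwise. This gives
$$|b'(\rho)|\le C\min(\rho,n^{-1/2})^{\beta_0-1}.$$
For $0\le x\le y$,
$$\int_x^y\min(t,1)^{\beta_0-1}dt\le\{2(h(y)-h(x))\}^{\beta_0/2}+h(y)-h(x).$$
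To see this, split the integral at $1$, and on the lower part use $v^{\beta_0}-u^{\beta_0}\le(v^2-u^2)^{\beta_0/2}$ for $0\le u\le v$. Consequently
$$|D_{ij}-\mathbb E\hat D_{ij}|=\big|b(|\Gamma_{2,ij}|)-b(|\Gamma_{1,ij}|)\big|\le Cn^{-\beta_0/2}\big(e_{ij}^{\beta_0/2}+e_{ij}\big).$$
By (S.4), $\|D-\mathbb E\hat D\|_R\le CR\kappa^{\beta_0/8}n^{-\beta_0/2}$. Up to the constant, this is the third term of (2.1) if $\beta<2$, and it is $\sqrt\tau/n\le n^{-1/2}$ if $\beta\ge2$. Theorem 3(ii) now gives $T_R\ge\|D\|_R-Cr_\beta$ with probability at least $1-\alpha$. So $T_R$ rejects when $\|D\|_R$ exceeds a large multiple of $r_\beta$. ∎

**Proof of Theorem 4, upper bound.** Compute $U$ with $f(x)=x$, and reject when $U>C_1\tau/n$. By Theorem 3(i), this test has level $\alpha$ under $H_0'$, and has power at least $1-\alpha$ unless $\omega^2\le C\tau/n$. In that case, Lemma 1(i) gives $\|(\Gamma_2-\Gamma_1)_S\|_F^2\le C\tau/n$ for every $R$-subset $S$. Since $|D_{ij}|\le|\Gamma_{2,ij}-\Gamma_{1,ij}|^\beta$, Jensen's inequality gives $\|D_S\|_F\le CR\{\tau/(nR^2)\}^{\beta/2}$, as required. ∎

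## S3. Proofs for the sLED statistic

**Proof of Theorem 5.** (i) For $\beta\ge3$ and $\hat r,\rho\in[-1,1]$,
$$\big||\hat r|^\beta-|\rho|^\beta\big|\le2\beta\big(\rho^2+|\hat r-\rho|^2\big)|\hat r-\rho|.$$
By Lemma 1(i), the bias of an entry of $|\hat\Gamma_q|^\beta$ is at most $C(\Gamma_{q,ij}^2n^{-1/2}+n^{-3/2})$. The norm of a symmetric matrix is at most its largest absolute row sum, and $R\le n$. So $\|\mathbb E\hat D-D\|_R\le Cn^{-1/2}$. Theorem 3(ii) gives the upper bound, and Theorem 1 gives the lower bound.

(ii) Put $\sigma=\sqrt{R\log(ep/R)/n}$, which is at most $R/\sqrt n$. By Lemma 1(i), $\|\mathbb E\hat D-D\|_R\le CR/\sqrt n$. The upper bound follows from Theorem 3(ii). For the lower bound we construct an alternative and a null. Let $N=n-1$.

*An alternative where the bias cancels the signal.* Let $k=\lfloor R/2\rfloor$ and $a=c_1/\sqrt n$, where $c_1$ is a small absolute constant. By Lemma 1(ii)–(iii), $g_1'(\rho)\asymp\sqrt N\rho$ on $[0,a]$. So for a small absolute constant $\eta$,
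$$\pi_0:=\frac{g_1(\eta a)-g_1(0)}{g_1(a)-g_1(0)}\le C\eta^2\le\eta/2 .$$
For $i,j\le k$, draw independent uniform signs $s_{ij}$ and Bernoulli$(\pi_0)$ variables $b_{ij}$. Put
$$\Theta_{1,ij}=\eta as_{ij},\qquad\Theta_{2,ij}=ab_{ij}s_{ij},\qquad\Gamma_q=\begin{pmatrix}I&\Theta_q\\\Theta_q^T&I\end{pmatrix}\oplus I_{p-2k}.$$
Given these parameters, $\mathbb E\hat D$ vanishes outside the two off-diagonal blocks, where its entries are $g_1(ab_{ij})-g_1(\eta a)$. As functions of the $b_{ij}$, these are independent, centered, and bounded by $Ca$. The corresponding entries of $D$ are $a(b_{ij}-\eta)$, with mean at most $-a\eta/2$. By (F2) and Chebyshev's inequality, some realization satisfies
$$\|\Theta_q\|\le1/2,\qquad\|\mathbb E\hat D\|\le C\sqrt{R/n},\qquad\|D\|_R\ge cR/\sqrt n .$$
Fix it. Theorem 3(ii), applied with $M=2$, gives $\mathbb P(T_R\le C_*\sigma)\ge1/2$, where $C_*$ depends only on $a_0$.

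*A null that forces a higher threshold.* Let $m=\lfloor M\rfloor$. In both populations, take $\lfloor p/m\rfloor$ independent standard normal variables and repeat each $m$ times. Fill any remaining coordinates with independent standard normals. Then (A1) and $H_0'$ hold.

Let $W_j$ be the entry of $\hat D$ between the first and the $j$th repeated variable, for $j\ge2$. By rotation invariance, the $W_j$ are independent and identically distributed. When $\rho=0$, the density of $\sqrt N\hat r$ is proportional to $(1-t^2/N)^{(N-3)/2}$, and is at least $ce^{-t^2}$ for $|t|\le\sqrt N/2$. Take $x^2=\frac12\log(ep/R)$. Requiring one scaled correlation to lie in $[x+1,x+2]$ and the other in $[-1,1]$ gives
$$\mathbb P(\sqrt N|W_j|\ge x)\ge c_2e^{-2x^2}=c_2R/(ep)$$
for an absolute constant $c_2\le1$. The expected number of such $j$ is at least $c_2R/(3m)$. With probability $1-o(1)$, there are at least $l=\lfloor c_2R/(6m)\rfloor$ of them.

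All copies of the first variable and of $l$ such variables occupy $(l+1)m\le R$ coordinates. On these coordinates, $\hat D$ is a Kronecker product with the $m\times m$ matrix of ones. Hence
$$T_R\ge m\sqrt l\,x/\sqrt N\ge c_3\sqrt m\,\sigma$$
for an absolute constant $c_3$. Choose $M_0$ so that $c_3\sqrt m>C_*$. A threshold $t<C_*\sigma$ then has type I error $1-o(1)$. A threshold $t\ge C_*\sigma$ has type II error at least $1/2$ at the alternative above. ∎

## S4. Lemmas

We use four published facts, in which $C$ is absolute. For (F1)–(F3), see Vershynin (2018, Chapters 4, 5, 7 and 8). Fact (F4) is from Bandeira and van Handel (2016, Theorem 3.1).

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$.
- **(F2)** A $K\times K$ matrix with independent centered entries bounded by $b$ has norm at most $Cb\sqrt K$ with probability at least $1-2e^{-K}$.
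- **(F3)** (Talagrand's comparison inequality) Let $(Z_x)_{x\in T}$, with $T\subset\mathbb R^d$, be a centered process whose increments have sub-Gaussian norm at most $L\|x-y\|$. Then $\mathbb E\sup_TZ_x\le CL\,\mathbb E\sup_T\langle g,x\rangle$, where $g\sim N(0,I_d)$.
- **(F4)** Let $B$ be a $p\times p$ matrix whose rows and columns have Euclidean norm at most $s$, and let $G$ be standard Gaussian. Then $\mathbb E\|B\circ G\|\le C(s+\max_{ij}|B_{ij}|\sqrt{\log p})$.

**Lemma 1 (One sample correlation).** *Let $\hat r$ be the sample correlation of $N+1$ Gaussian pairs with correlation $\rho$, and put $g_\beta(\rho)=\mathbb E|\hat r|^\beta$. For large $N$, the following hold.*

*(i) The function $g_\beta$ is even and strictly increasing on $[0,1]$. Also $\frac d{d\rho}\mathbb E\hat r\ge1/2$, and $\|\hat r-\rho\|_{L^q}\le C_qN^{-1/2}$ for each fixed $q\ge1$.*

*(ii) For $0\le\rho<1$, $g_1'(\rho)\ge c\min(1,\sqrt N\rho)$.*

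*(iii) For $\beta\ge1$ and $0\le\rho\le N^{-1/2}$, $0\le g_\beta'(\rho)\le CN^{1-\beta/2}\rho$.*

*(iv) For $\beta>1$ and $0\le\rho<1$, $|g_\beta'(\rho)-\beta\rho^{\beta-1}|\le CN^{-(\min(\beta,2)-1)/2}$.*

**Proof.** We can represent $\hat r$ as the cosine of the angle between $x$ and $y=\rho x+\sqrt{1-\rho^2}z$, where $x,z$ are independent $N(0,I_N)$. Evenness of $g_\beta$ follows by changing the sign of $y$. Write $z=z_0x/\|x\|+w$ with $w\perp x$. Then $z_0\sim N(0,1)$, $\|x\|^2\sim\chi^2_N$ and $\|w\|^2\sim\chi^2_{N-1}$ are independent. For $|\rho|<1$, put
$$\mu=\frac{\rho\|x\|}{\sqrt{1-\rho^2}},\qquad\xi=\mu+z_0.$$
Then $\|y\|^2=(1-\rho^2)(\xi^2+\|w\|^2)$, and
$$\hat r=\frac{\xi}{\sqrt{\xi^2+\|w\|^2}},\qquad Q:=\frac{d\hat r}{d\rho}=\frac{\|x\|\,\|w\|^2}{\|y\|^3}.$$
The law of $|\xi|$ is strictly stochastically increasing in $\mu\ge0$, so $g_\beta$ is strictly increasing.

The norms of $x,y,w$ divided by $\sqrt N$, and their reciprocals, are within $C_qN^{-1/2}$ of one in $L^q$. By Hölder's inequality, $\|Q-1\|_{L^q}\le C_qN^{-1/2}$ uniformly in $\rho$. In particular $\mathbb EQ\ge1/2$. Integrating from $\rho=0$, where $\hat r=z_0/\|z\|$, completes (i).

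For $\beta\ge1$, differentiation gives
$$g_\beta'(\rho)=\beta\,\mathbb E\big[\mathrm{sgn}(\hat r)|\hat r|^{\beta-1}Q\big]=\beta\,\mathbb E\big[|\hat r|^{\beta-1}Q\tanh(\mu|\xi|)\big].\tag{S.5}$$
For the second equality, condition on $(\|x\|,\|w\|,|\xi|)$. This fixes $|\hat r|$ and $Q$, and the conditional mean of $\mathrm{sgn}(\xi)$ is $\tanh(\mu|\xi|)$.

For (ii), the event $\{Q\ge1/2,\ \|x\|\ge\sqrt N/2,\ |\xi|\ge1/2\}$ has probability at least $1/2$, because $\mathbb P(|\xi|<1/2)<0.4$. On this event $\mu|\xi|\ge\sqrt N\rho/4$, and elsewhere the last integrand in (S.5) is nonnegative.

For (iii), use $\tanh t\le t$ and Hölder's inequality. The $L^q$ norms of $\hat r$, $Q$, $\mu$ and $\xi$ are at most $C_q$ times $N^{-1/2}$, $1$, $\sqrt N\rho$ and $1$, respectively.

For (iv), use the first expression in (S.5), the bounds on $Q-1$ and $\hat r-\rho$, and the fact that $\mathrm{sgn}(t)|t|^{\beta-1}$ is Hölder continuous of order $\min(\beta,2)-1$ on $[-1,1]$. ∎

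**Lemma 2 (Conditional concentration).** *Assume (A2). Let $\hat\Gamma$ be the sample correlation matrix of $N+1$ Gaussian vectors with correlation matrix $\Gamma$, where $n/3\le N\le n$ and $\|\Gamma\|\le M$. Call $S\subseteq[p]$ admissible if $|S|\le2R$ or $p\le n$. There are $\zeta=C\sqrt{\log n/n}$ and an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le n^{-2}$, such that the following holds.*

*Suppose $f$ is $B_{ij}$-Lipschitz on $[-1,1]\cap[\Gamma_{ij}-\zeta,\Gamma_{ij}+\zeta]$ for all $i,j$, and $V$ is supported on $S\times S$ for an admissible $S$. Then, conditionally on $\mathcal G$, the variable $\langle V,f(\hat\Gamma)-\mathbb E[f(\hat\Gamma)\mid\mathcal G]\rangle$ has sub-Gaussian norm at most $Cn^{-1/2}\|V\circ B\|_F$.*

**Proof.** After centering, scaling and rotating the sample, we may write $\hat\Gamma=\bar X^T\bar X$. Here $X=W\Gamma^{1/2}$, the matrix $W$ is $N\times p$ standard Gaussian, and $\bar X$ is $X$ with its columns normalized. Write $X^S$ for the columns in $S$. Let $\mathcal G$ be the event that
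$$\max_{ij}|(X^TX/N-\Gamma)_{ij}|\le C\sqrt{\log n/n},\qquad\|X^S\|\le C\sqrt n\ \text{ for all admissible }S.$$
The first condition fails with probability at most $n^{-2}/2$, by Bernstein's inequality and $p\le n^{a_0}$. If $p>n$, then $R\log p\le\tau\le n$. So in all cases there are at most $e^{2n}$ nonempty admissible sets, each of size at most $2n$. Fact (F1) and a union bound then handle the second condition.

On $\mathcal G$, every column of $X$ has norm at least $\sqrt N/2$. Also $\|\bar X^S\|\le C$ and $|\hat\Gamma_{ij}-\Gamma_{ij}|\le\zeta$. For two points $W,W'$ of $\mathcal G$,
$$\|\hat\Gamma_S-\hat\Gamma_S'\|_F\le(\|\bar X^S\|+\|\bar X'^S\|)\,\|\bar X^S-\bar X'^S\|_F\le Cn^{-1/2}\|W-W'\|_F .$$
By the Cauchy–Schwarz inequality, $\langle V,f(\hat\Gamma)\rangle$ is Lipschitz on $\mathcal G$ with constant $Cn^{-1/2}\|V\circ B\|_F$. Extend it to all $W$ with the same constant, and apply (F1). Conditioning on $\mathcal G$ at most doubles tail probabilities. Centering at the conditional mean changes the sub-Gaussian bound only by a constant factor. ∎

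**Lemma 3 (Weighted Gaussian matrix).** *Let $\beta>1$ and $R\ge\log p$, and let $\Gamma$ be a correlation matrix with $\|\Gamma\|\le M$. For a standard Gaussian matrix $G$,*
$$\mathbb E\big\||\Gamma|^{\beta-1}\circ G\big\|_R\le C\big(R^{1-\beta/2}+\sqrt{\log p}\big).$$

**Proof.** For $\beta\ge2$, the rows of $|\Gamma|^{\beta-1}$ have norm at most $\sqrt M$, and (F4) applies.

Let $1<\beta<2$. Split $|\Gamma|^{\beta-1}=\sum_{\ell\ge0}B_\ell$, where $B_0$ keeps the entries with $R\Gamma_{ij}^2>1$, and $B_\ell$ keeps those with $2^{-\ell}<R\Gamma_{ij}^2\le2^{1-\ell}$ for $\ell\ge1$. The squared row norms of $B_0$ are at most $MR^{2-\beta}$, so (F4) gives the claimed bound for $B_0$.

For $\ell\ge1$, each row of the symmetric matrix $B_\ell$ has at most $M2^\ell R$ nonzero entries, each at most $a_\ell=(2^{1-\ell}/R)^{(\beta-1)/2}$. We use a random restriction. Let $J$ contain each index independently with probability $2^{-\ell}$, independently of $G$. The number $d_i$ of nonzero entries of row $i$ in the columns $J$ satisfies $\mathbb Ee^{d_i}\le e^{2MR}$. Hence $\max_id_i\le2MR+\log p+t$ with probability at least $1-e^{-t}$. Applying (F4) and (F1) given $J$, we obtain
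$$\mathbb P\big(\|(B_\ell\circ G)_J\|>Ca_\ell\sqrt{R+t}\big)\le2e^{-t}.$$
Given $G$, a set attaining $\|B_\ell\circ G\|_R$ lies in $J$ with probability $2^{-\ell R}$. Therefore
$$\mathbb P\big(\|B_\ell\circ G\|_R>Ca_\ell\sqrt{R+t}\big)\le2^{\ell R+1}e^{-t}.$$
Integrating this tail gives
$$\mathbb E\|B_\ell\circ G\|_R\le Ca_\ell\sqrt{\ell R}\le CR^{1-\beta/2}\sqrt\ell\,2^{-\ell(\beta-1)/2}.$$
Summing over $\ell$ finishes the proof. ∎

The last lemma is an overlap bound of the kind used by Butucea and Ingster (2013) and Ma and Wu (2015).

**Lemma 4 (Overlap).** *Assume (A2), and put $K=\lfloor\min(n,p)/2\rfloor$ and $k=\lfloor R/20\rfloor$. If $L$ is the size of the intersection of two independent uniform $k$-subsets of $[K]$, then $\mathbb Ee^{c\kappa L^2}\le5$ for some $c>0$.*

**Proof.** By (S.1), $K\ge9k$. Put $\mu=k^2/K$ and
$$\gamma=\min\Big\{\frac{\log(K/(ek))}{2k},\ \frac1{e^4\mu^2}\Big\}.$$
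The event $L\le e^2\mu$ contributes at most $e$ to $\mathbb Ee^{\gamma L^2}$. For $e^2\mu<j\le k$,
$$\mathbb P(L=j)\le\binom kj(k/K)^j\le(e\mu/j)^j.$$
On this range, $j^{-1}\log(j/(e\mu))$ is decreasing, and so is at least $2\gamma$. Thus $e^{\gamma j^2}\mathbb P(L=j)\le e^{-j/2}$. Summing gives $\mathbb Ee^{\gamma L^2}\le5$.

It remains to show that $\gamma\ge c\kappa$. The second term in the minimum is at least $c\kappa$, because $K\ge\tau/3$. If $R\le\min(n,p)^{2/3}$, the first term is at least $c\log p/R\ge c\kappa$. Otherwise $\kappa\le\min(n,p)^2/R^4\le1/R$, while the first term is at least $1/(2k)$. ∎
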